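# Margin-Based Ranking by a Shorter Route

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the margin-based ranking bound of Rudin, Cortes, Mohri, and Schapire, under the original assumptions of iid instances and a deterministic, asymmetric preference relation. The proof applies McDiarmid's inequality once to each center of an $L_\infty$ cover. It needs no surrogate loss and no error estimate for a quotient. It also strengthens the bound, since the radius of the cover no longer depends on the desired accuracy.

We then revisit the two boosting results that accompany the bound. We prove that Smooth Margin Ranking converges to the maximum margin, provided it starts with a positive smooth margin and no weak ranker is perfect. This requires correcting the original progress estimate. Finally, for non-separable bipartite data, we deduce from Hölder's inequality that minimizing AdaBoost's loss with vanishing F-skew also minimizes RankBoost's loss.

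## 1 Introduction

Suppose a librarian wants to order her catalog to suit a reader. She hands him a random pile of books, and for each pair he either names the one he prefers or declines to choose. A pair on which he expresses a preference is called "crucial". She then finds a scoring rule that orders most of the crucial pairs correctly, with room to spare. Should she trust this rule on the rest of the catalog?

Rudin, Cortes, Mohri, and Schapire [7] answered this question with a margin-based generalization bound, which also appears in the journal version by Rudin and Schapire [8]. Two things separate the problem from classification. The pairs are dependent, because they share books. Also, the number of crucial pairs is random, so the empirical error is a quotient of two random quantities.

The proof in [7] replaces the error by a Lipschitz loss. One lemma shows that the deviation of this loss is Lipschitz in the hypothesis, and a second passes from a ball of hypotheses to its center. A third bounds the numerator and the denominator separately and carries both errors through the quotient.

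We avoid the Lipschitz loss and all three lemmas by two observations. First, thresholding the center of a ball at half the margin gives one *set of pairs* that serves for every hypothesis in the ball. Second, to compare a quotient $U/V$ with a constant $c$, we need only the sign of $cV-U$, which is a single sum with bounded differences.

Both devices have a history. The half-margin threshold is standard in classification; see Bartlett [2] and Schapire et al. [10]. Clearing a random denominator is familiar from Fieller's work on ratios [4]. McDiarmid's inequality was applied to ranking by Agarwal et al. [1] and in [7] itself. Our contribution is to combine these so that no further estimates are needed.

Section 3 states the main theorem, and Appendix A contains its entire proof. Sections 4 and 5 treat the remaining theorems of [7], and the main proof does not use them. Theorem numbers and constants quoted from [7] refer to the authors' manuscript.

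In summary, we give: 1) a shorter proof of a stronger margin bound, 2) a corrected progress estimate and a convergence proof for Smooth Margin Ranking, assuming a positive initial smooth margin and no perfect weak ranker, and 3) an elementary proof that minimizing AdaBoost's loss with vanishing F-skew, on non-separable bipartite data, minimizes RankBoost's loss.

## 2 Notation

The setting is that of [7]. The sample $S=(x_1,\dots,x_m)$, with $m\ge2$, is drawn iid from a distribution $\mathcal D$ on $\mathcal X$. Preferences are given by a fixed function $\pi:\mathcal X\times\mathcal X\to\{0,1\}$ satisfying
$$\pi(x,\tilde x)+\pi(\tilde x,x)\le1\qquad\text{for all }x,\tilde x. \tag{1}$$
In particular $\pi(x,x)=0$. Transitivity is not assumed. The pair $(x,\tilde x)$ is *crucial* if $\pi(x,\tilde x)=1$. We write $E:=\mathbb E_{x,\tilde x\sim\mathcal D}\,\pi(x,\tilde x)$, and assume $E>0$ so that we can condition on crucial pairs. All functions are measurable.

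For a set $A\subseteq\mathcal X\times\mathcal X$, the true and empirical fractions of crucial pairs that lie in $A$ are
$$P_{\mathcal D}(A):=\frac{\mathbb E_{x,\tilde x\sim\mathcal D}[\pi(x,\tilde x)\mathbf 1_A(x,\tilde x)]}{E},\qquad 
P_S(A):=\frac{\sum_{i\ne k}\pi(x_i,x_k)\mathbf 1_A(x_i,x_k)}{\sum_{i\ne k}\pi(x_i,x_k)}.$$
If $S$ has no crucial pair we set $P_S(A)=0$, the convention least favorable to our bound.

The hypothesis space $\mathcal F$ is a set of bounded functions $f:\mathcal X\to\mathbb R$. Its covering number $\mathcal N(\mathcal F,r)$ is the least number of closed balls of radius $r$, in the norm $\|f\|_\infty=\sup_x|f(x)|$, whose union contains $\mathcal F$. Requiring open balls, or centers in $\mathcal F$, can only increase this number, so our bound holds for those conventions too.

## 3 The Margin-Based Bound

We want to bound the misranking probability by the empirical fraction of crucial pairs with small margin. These two quantities are
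$$P_{\mathcal D}\{\mathrm{misrank}_f\}:=P_{\mathcal D}\big(\{(x,\tilde x):f(x)-f(\tilde x)\le0\}\big),$$
$$P_S\{\mathrm{margin}_f\le\theta\}:=P_S\big(\{(x,\tilde x):f(x)-f(\tilde x)\le\theta\}\big).$$
The main theorem, proved in Appendix A, is the following.

**Theorem 1.** *Let $\epsilon>0$ and $\theta\ge0$. With probability at least*
$$1-\mathcal N\!\left(\mathcal F,\frac\theta4\right)\exp\left[-2m(\epsilon E)^2\right]$$
*over $S\sim\mathcal D^m$, every $f\in\mathcal F$ satisfies*
$$P_{\mathcal D}\{\mathrm{misrank}_f\}\le P_S\{\mathrm{margin}_f\le\theta\}+\epsilon. \tag{2}$$

Theorem 1 of [7] gives the same conclusion with probability at least
$$1-4\,\mathcal N\!\left(\mathcal F,\frac{\epsilon\theta}4\right)\exp\left[-2m\left(\frac{\epsilon E}{4+\epsilon}\right)^2\right].$$
Our statement implies theirs for all values of the parameters. When $\epsilon\ge1$, inequality (2) always holds. When $\epsilon<1$, we have $\mathcal N(\mathcal F,\theta/4)\le\mathcal N(\mathcal F,\epsilon\theta/4)$, and our exponential rate is larger by the factor $(4+\epsilon)^2$.

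Because the radius does not involve $\epsilon$, we can solve for $\epsilon$ whenever the covering number is finite, even if $\mathcal F$ is infinite. For $0<\delta<1$, with probability at least $1-\delta$, inequality (2) holds for all $f\in\mathcal F$ with
$$\epsilon=\frac1E\sqrt{\frac{\ln\mathcal N(\mathcal F,\theta/4)+\ln(1/\delta)}{2m}}.$$

## 4 Coordinate-Based Ranking

Theorem 1 rewards large margins, and [7] proposes an algorithm for obtaining them. We recall the algorithm in Section 4.1 and analyze it in Section 4.2.

### 4.1 The Objective and the Update

Given weak rankers $h_1,\dots,h_n:\mathcal X\to\{0,1\}$, let $M_{ik,j}:=h_j(x_i)-h_j(x_k)$, where $ik$ ranges over the crucial pairs of $S$. RankBoost's objective is
$$\tilde F(\lambda):=\sum_{ik}e^{-(M\lambda)_{ik}}.$$
For nonzero $\lambda\ge0$, the smooth margin, the margin, and the maximum margin are
$$G(\lambda):=\frac{-\ln\tilde F(\lambda)}{\|\lambda\|_1},\qquad 
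\mu(\lambda):=\frac{\min_{ik}(M\lambda)_{ik}}{\|\lambda\|_1},\qquad 
\rho:=\max_\lambda\mu(\lambda).$$

Throughout Section 4 we assume that the starting point $\lambda_1\ge0$ has $G(\lambda_1)>0$, and that no weak ranker is *perfect*, meaning that no column of $M$ consists entirely of ones. The second assumption gives the condition $r_t<1$ used in [7]. Together the assumptions force at least two crucial pairs. Thus $\tilde F$ exceeds its largest term, and $G(\lambda)<\mu(\lambda)\le\rho$.

At iteration $t$, put $s_t:=\|\lambda_t\|_1$, $g_t:=G(\lambda_t)$, and $d_{t,ik}:=e^{-(M\lambda_t)_{ik}}/\tilde F(\lambda_t)$. The algorithm selects a column $j_t$ with the largest edge $r_t:=(d_t^TM)_{j_t}$. If $\lambda^*$ maximizes the margin and $\|\lambda^*\|_1=1$, then $r_t\ge d_t^TM\lambda^*\ge\rho$. Hence
$$g_t<\rho\le r_t<1.$$

Let $d_+,d_-,d_0$ be the total weights of the pairs on which column $j_t$ equals $1,-1,0$, respectively. Define
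$$\tau(\alpha):=\frac{\tilde F(\lambda_t+\alpha e_{j_t})}{\tilde F(\lambda_t)}=d_+e^{-\alpha}+d_-e^{\alpha}+d_0,\qquad \varphi:=-\frac{\tau'}{\tau}.$$
The update is $\lambda_{t+1}=\lambda_t+\alpha_te_{j_t}$, where $\alpha_t$ solves $\varphi(\alpha_t)=g_t$.

Since $-\tau'\le\tau''\le\tau$ and $-\varphi'=\tau''/\tau-\varphi^2$, we have
$$\varphi(1-\varphi)\le-\varphi'\le1-\varphi^2. \tag{3}$$
So if $g_t>0$, then $\varphi$ falls from $\varphi(0)=r_t$ to $g_t$ at rate at least $g_t(1-r_t)$. The step $\alpha_t$ therefore exists and is positive. It is unique because $\varphi'<0$ wherever $0<\varphi<1$. From $s_{t+1}=s_t+\alpha_t$ and $s_{t+1}g_{t+1}=s_tg_t-\ln\tau(\alpha_t)$, we obtain
$$s_{t+1}(g_{t+1}-g_t)=\int_0^{\alpha_t}\big(\varphi(\alpha)-g_t\big)\,d\alpha. \tag{4}$$
By induction, the $g_t$ are positive and increasing, and every step is well defined.

### 4.2 Progress and Convergence

Theorem 2 of [7] asserts that (4) is at least $\frac12\alpha_t(r_t-g_t)$, with no restriction on $d_0$. In that generality the assertion is false, even if $\frac12$ is replaced by a smaller positive constant.

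To see this, take the four crucial pairs $(x_j,x_5)$, $1\le j\le4$, and let $h_j$ be the indicator of $x_j$. Start at $\lambda_1=(L,L,L,L)$ with $L>\ln4$. Then
$$r_1=\frac14,\qquad g_1=\frac{L-\ln4}{4L},\qquad \varphi(\alpha)=\frac1{1+3e^\alpha}.$$
As $L\downarrow\ln4$, we have $g_1\to0$ and $\alpha_1\to\infty$, while (4) stays below $\int_0^\infty\varphi=\ln(4/3)$.

The first part of the next theorem is a substitute that holds for every $d_0$. We recall the restriction in the second part from the journal version [8], and claim no novelty for that part.

**Theorem 2.** *If $g_1>0$ and no weak ranker is perfect, then at every iteration*
$$g_{t+1}-g_t\ge\frac{g_t}{4}\cdot\frac{\alpha_t(r_t-g_t)}{s_{t+1}}.$$
*At any iteration with $d_0\le\frac23(1-r_t)(1-r_t^2)$, the factor $g_t/4$ can be replaced by $1/2$.*

*Proof.* Write $g=g_t$ and $r=r_t$. Substitute $u=\varphi(\alpha)$ in (4), and let $v(u):=-\varphi'(\alpha)$. By (3), $g(1-u)\le v(u)\le2(1-u)$ on $[g,r]$. Thus (4) equals
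$$\int_g^r\frac{u-g}{v(u)}\,du\ \ge\ \frac12\int_g^r\frac{u-g}{1-u}\,du\ \ge\ \frac{r-g}4\int_g^r\frac{du}{1-u}\ \ge\ \frac{g(r-g)}4\int_g^r\frac{du}{v(u)}.$$
The middle inequality holds because the increasing weight $1/(1-u)$ puts the mean of $u$ at or above the midpoint of $[g,r]$. The last integral is $\alpha_t$, which proves the first claim.

For the second claim, put $z:=d_0/\tau$. Then $\varphi'=\varphi^2-1+z$ and $z'=z\varphi$, so $\varphi''=\varphi\,[3z-2(1-\varphi^2)]$. Also,
$$\tau\ge d_0+2\sqrt{d_+d_-}\ge d_0+2d_-=1-r.$$
The restriction on $d_0$ now gives $3z\le2(1-r^2)\le2(1-\varphi^2)$ on $[0,\alpha_t]$. So $\varphi$ is concave there and lies above its chord, and (4) is at least $\alpha_t(r-g)/2$. ∎

The first part suffices for convergence, with no condition on $d_0$.

**Theorem 3.** *If $g_1>0$ and no weak ranker is perfect, then $g_t\to\rho$, and hence $\mu(\lambda_t)\to\rho$.*

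*Proof.* The $g_t$ increase to a limit $g_\infty\le\rho$. Suppose $\gamma:=\rho-g_\infty>0$. Since $-\varphi'\le1$, each step satisfies $\alpha_t\ge r_t-g_t\ge\gamma$, so $s_t\to\infty$. For $T<U$, Theorem 2 gives
$$g_U-g_T\ge\frac{g_1\gamma}4\sum_{t=T}^{U-1}\frac{\alpha_t}{s_{t+1}}\ge\frac{g_1\gamma}4\left(1-\frac{s_T}{s_U}\right).$$
Letting $U\to\infty$ and then $T\to\infty$ yields $0\ge g_1\gamma/4$, a contradiction. ∎

Summing a progress estimate in this way follows the approach of Rudin, Schapire, and Daubechies [9] for classification.

## 5 AdaBoost and RankBoost on Bipartite Data

Now let the sample be divided into nonempty classes $Y_+$ and $Y_-$, with labels $y_i=\pm1$ and with $Y_+\times Y_-$ as the set of crucial pairs. For $\lambda\in\mathbb R^n$, define
$$F_\pm(\lambda):=\sum_{i\in Y_\pm}\exp\Big(-y_i\sum_j\lambda_jh_j(x_i)\Big).$$
AdaBoost's objective is the sum $F=F_++F_-$, and RankBoost's is the product $\tilde F=F_+F_-$. The *F-skew* is the difference $F_+-F_-$. The next theorem is proved in [7] by means of a duality theorem for Bregman distances. We need only Hölder's inequality.

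**Theorem 4.** *Assume $\inf F>0$. If $F(\lambda_t)\to\inf F$ and $F_+(\lambda_t)-F_-(\lambda_t)\to0$, then $\tilde F(\lambda_t)\to\inf\tilde F$.*

*Proof.* Write $\inf F=2c$. Both $F_+(\lambda_t)$ and $F_-(\lambda_t)$ tend to $c$, so $\tilde F(\lambda_t)\to c^2$. It remains to show that $\tilde F(\nu)\ge c^2$ for each $\nu\in\mathbb R^n$. For $0<s<1$, Hölder's inequality gives
$$2c\le F\big((1-s)\lambda_t+s\nu\big)\le F_+(\lambda_t)^{1-s}F_+(\nu)^s+F_-(\lambda_t)^{1-s}F_-(\nu)^s.$$
Put $a:=F_+(\nu)/c$ and $b:=F_-(\nu)/c$. Letting $t\to\infty$ gives $a^s+b^s\ge2$. Therefore
$$\ln(ab)=\lim_{s\downarrow0}\frac{a^s+b^s-2}{s}\ge0,$$
that is, $\tilde F(\nu)\ge c^2$. ∎

**Corollary 1.** *If the constant function $1$ is a weak hypothesis and $F(\lambda_t)\to\inf F$, then the F-skew tends to zero and $\tilde F(\lambda_t)\to\inf\tilde F$.*

*Proof.* Adding $\beta$ to the coefficient of the constant hypothesis changes $F$ to $e^{-\beta}F_++e^\beta F_-$, whose minimum over $\beta$ is $2\sqrt{F_+F_-}$. Hence, for every $\lambda$,
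$$\inf F\le2\sqrt{\tilde F(\lambda)}\le F(\lambda).$$
It follows that $\tilde F(\lambda_t)\to(\inf F)^2/4=\inf\tilde F$, and that $(F_+-F_-)^2=F^2-4\tilde F$ tends to zero along the sequence. ∎

This use of an intercept is not new. See [8], and the related comparisons between classification and ranking losses by Ertekin and Rudin [3] and Kotłowski et al. [5].

## References

[1] Shivani Agarwal, Thore Graepel, Ralf Herbrich, Sariel Har-Peled, and Dan Roth. Generalization bounds for the area under the ROC curve. *Journal of Machine Learning Research*, 6:393–425, 2005.

[2] Peter L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44(2):525–536, 1998.

[3] Şeyda Ertekin and Cynthia Rudin. On equivalence relationships between classification and ranking algorithms. *Journal of Machine Learning Research*, 12:2905–2929, 2011.

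[4] E. C. Fieller. Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B*, 16(2):175–185, 1954.

[5] Wojciech Kotłowski, Krzysztof Dembczyński, and Eyke Hüllermeier. Bipartite ranking through minimization of univariate loss. In *Proceedings of the 28th International Conference on Machine Learning*, 2011.

[6] Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[7] Cynthia Rudin, Corinna Cortes, Mehryar Mohri, and Robert E. Schapire. Margin-based ranking meets boosting in the middle. Authors' manuscript; proceedings version in *Learning Theory (COLT 2005)*, LNAI 3559, pages 63–78, 2005.

[8] Cynthia Rudin and Robert E. Schapire. Margin-based ranking and an equivalence between AdaBoost and RankBoost. *Journal of Machine Learning Research*, 10:2193–2232, 2009.

[9] Cynthia Rudin, Robert E. Schapire, and Ingrid Daubechies. Analysis of boosting algorithms using the smooth margin function. *The Annals of Statistics*, 35(6):2723–2768, 2007.

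[10] Robert E. Schapire, Yoav Freund, Peter Bartlett, and Wee Sun Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26(5):1651–1686, 1998.

## A Proof of Theorem 1

The only outside result we use is McDiarmid's inequality [6], which the original proof also uses: *if $Z$ is a function of $m$ independent random variables, and changing any one of them changes $Z$ by at most $b$, then $\mathbb P\{Z-\mathbb EZ\ge t\}\le\exp[-2t^2/(mb^2)]$ for all $t>0$.*

*Proof (of Theorem 1).* We may assume that $\mathcal N(\mathcal F,\theta/4)$ is finite. Fix a cover of that size, and to each center $g$ attach the set
$$A_g:=\{(x,\tilde x):g(x)-g(\tilde x)\le\theta/2\}.$$
If $\|f-g\|_\infty\le\theta/4$, then $f(x)-f(\tilde x)$ is within $\theta/2$ of $g(x)-g(\tilde x)$, so
$$\{f(x)-f(\tilde x)\le0\}\ \subseteq\ A_g\ \subseteq\ \{f(x)-f(\tilde x)\le\theta\}.$$
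Thus, if some $f\in\mathcal F$ violates (2), then some center $g$ satisfies
$$P_S(A_g)<P_{\mathcal D}(A_g)-\epsilon. \tag{5}$$

Fix $g$, and let $c$ be the right side of (5). The event (5) is empty if $c\le0$, so assume $0<c<1$. On clearing the denominator, (5) implies
$$Z:=\sum_{i\ne k}\pi(x_i,x_k)\big(c-\mathbf 1_{A_g}(x_i,x_k)\big)\ \ge\ 0.$$
(If $S$ has no crucial pair, then $Z=0$.) Each term has mean $E\,(c-P_{\mathcal D}(A_g))=-\epsilon E$, so $\mathbb EZ=-m(m-1)\epsilon E$.

By (1), each unordered pair $\{i,k\}$ contributes $c$, $c-1$, or $0$ to $Z$. These values all lie in $[c-1,c]$, an interval of length one. Each instance belongs to $m-1$ unordered pairs, so replacing it changes $Z$ by at most $m-1$. McDiarmid's inequality gives
$$\mathbb P\{Z\ge0\}\le\exp\left[-\frac{2\,\big(m(m-1)\epsilon E\big)^2}{m(m-1)^2}\right]=\exp\left[-2m(\epsilon E)^2\right].$$
A union bound over the $\mathcal N(\mathcal F,\theta/4)$ centers completes the proof. ∎
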